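\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
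\allowdisplaybreaks

\begin{document}

\title{Approximation of Nonstationary Strongly Mixing Fields by $m$-Dependent Fields: the Critical Exponent is the Lattice Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study whether a random field on $\Z^N$ is close to an $m$-dependent field if its strong mixing coefficients, taken over index sets of arbitrary size and shape, decay quickly. Strict stationarity is not assumed. For finite-valued fields, a rate $\exp(-k^\beta)$ guarantees such an approximation if and only if $\beta\ge N$. More precisely, the rate $\exp(-ck^N/\ln k)$ is sufficient. In the other direction, we construct a field of fair coins whose maximal correlations decay faster than $\exp(-k^\beta)$ for every $\beta<N$. On a large cube of side $n$, it disagrees with every $n^\tau$-dependent field, $\tau<1$, at an expected fraction of at least $1/2-\epsilon$ of the sites. Hence exponential mixing implies approximability for $N=1$ and for no $N\ge 2$. The example is weakly but not strictly stationary on $\Z^N$. On the lamplighter group, the same construction gives a strictly stationary binary field which is $\rho^*$-mixing at a doubly exponential rate and is not a factor of an i.i.d.\ field.\medskip\\
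\noindent {\bf Keywords:} Bernoulli shifts; Coupling; Interlaced mixing; $m$-dependence; Maximal correlation; Spatial lattice processes; Walsh functions

\noindent {\bf MSC 2020:} Primary: 60G60; 37A35; Secondary: 62M40; 42C10
\end{abstract}

This article compares two descriptions of weak dependence in spatial data. The first is a mixing condition, which requires distant parts of a random field to be almost independent. The second requires the field to be close to an $m$-dependent field. It covers fields which are generated from independent innovations, as in \cite{EVW} or in the near-epoch dependent models of \cite{JenishPrucha} with independent input. It has long been known that the second property does not imply the first, see \cite{Andrews}. We are concerned with the converse.

Our starting point is the work of \cite{Krebs} on wavelet density estimation. His theory is developed for identically distributed, not necessarily stationary, observations on $\Z^N$ with exponentially decreasing $\alpha$-mixing coefficients. In contrast to much of the literature, these coefficients carry no restriction on the size or the shape of the two index sets. His simulations use a fixed number of sweeps of the conclique sampler of \cite{Kaiser}, and such a sampler turns independent initial values into an $m$-dependent field. This raises the question whether the mixing assumption describes any data which cannot be imitated in this way.

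There are good reasons to expect that it does not. For strictly stationary fields with $N\ge2$, unrestricted $\alpha$-mixing is equivalent to $\rho^*$-mixing \citep{Bradley93}, and unrestricted absolute regularity even forces $m$-dependence \citep{Bradley89}. Standard examples, such as the high-temperature spin systems of \cite{Peyre}, can be approximated. On the other hand, the coupling of \cite{Berbee}, which replaces distant blocks by independent ones, requires absolute regularity and is not available here.

The stationary version of the problem is classical. \citet[Section 2.7]{Bradley05} records the question whether a strongly mixing finite-state sequence is isomorphic to a Bernoulli shift, and he lists it as unsolved even under $\rho^*$-mixing. N.~Martin obtained a positive answer for sequences whose coefficients decay fast enough, see the account in \cite{Weiss}. We are not aware of an earlier counterexample under $\rho^*$-mixing, with or without stationarity, on $\Z^N$ or on any other amenable group.

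In the present article we answer the question in the setting of \cite{Krebs}. The answer is positive for $N=1$ and negative for $N\ge2$. In fact, for finite-valued fields the critical rate is $\exp(-k^N)$, up to a factor $k^{o(1)}$ in the exponent. At this rate a bounded dependence range achieves any prescribed accuracy. Slightly below it, a range which is almost as large as the observation window may do no better than guessing.

Our counterexample is invariant under dyadic shifts. It therefore gives a negative answer to the $\rho^*$-version of the stationary problem on every countable group which contains $\bigoplus_{\N}\Z/2\Z$. It is not invariant under the ordinary shifts, and we do not settle the problem for strictly stationary fields on $\Z^N$.

The example is a random Walsh series modulo one, observed with Gaussian noise. It uses flat tori whose dual lattice has no short vectors. On such a torus a small noise nearly annihilates every centered function, although typical points can be far apart. \cite{KhotNaor} exploited this effect in the theory of metric embeddings, and it underlies the smoothing parameter of \cite{MR}. Constructions which proceed scale by scale, with a summable loss in the Hamming distance, are common in ergodic theory since \cite{Ornstein}. Our task is to combine the two ideas in such a way that nothing which is hidden at a large scale can be recovered from the data.

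The article has the following structure. Section~\ref{S:Notation} fixes the notation and Section~\ref{S:Results} states the results. The counterexample is constructed in Section~\ref{S:Construction}. The proofs are given in Section~\ref{S:Proofs}. Appendix~\ref{A:Inequalities} collects two standard inequalities, and Appendix~\ref{A:Stationarity} discusses what remains open.

\section{Notation and Definitions}\label{S:Notation}
We introduce the mixing coefficients first, then the approximation error, and finally the Walsh functions.

Let $Z=\{Z(s):s\in\Z^N\}$ be a random field, $N\ge1$, and let $\cF(I)=\sigma(Z(s):s\in I)$. We write $Z_I$ for the restriction of $Z$ to $I$ and $d_\infty$ for the distance induced by the maximum norm. The maximal correlation $\rho(\cF,\cG)$ of two $\sigma$-algebras is the supremum of $|\operatorname{Corr}(f,g)|$ over $f\in L^2(\cF)$ and $g\in L^2(\cG)$. We set
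\begin{align*}
\alpha(k)&\coloneqq\sup_{d_\infty(I,J)\ge k}\ \sup_{A\in\cF(I),\,B\in\cF(J)}|\p(A\cap B)-\p(A)\p(B)|,\\
\rho^*(k)&\coloneqq\sup_{d_\infty(I,J)\ge k}\rho(\cF(I),\cF(J)).
\end{align*}
The sets $I,J\subseteq\Z^N$ are arbitrary and may be interlaced. The suprema do not change if they are restricted to finite sets. We have $4\alpha(k)\le\rho^*(k)$.

For compactly supported densities, the assumptions on the field in Condition 1.4 of \cite{Krebs} take the following form.

\begin{condition}\label{C:Krebs}
The $Z(s)$ are $\R^d$-valued and have a common density which is bounded and compactly supported. The pairs $(Z(s),Z(t))$, $s\ne t$, have uniformly bounded densities. There are $c_0,c_1>0$ such that $\alpha(k)\le c_0\exp(-c_1k)$ for all $k\ge1$.
\end{condition}

A field $Z'$ is $m$-dependent if $Z'_I$ and $Z'_J$ are independent whenever $d_\infty(I,J)>m$. The observation window is $I_n\coloneqq\{1,\ldots,n\}^N$.

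\begin{definition}
Let $Z$ take values in a finite set $A$. Its approximation error is
\[
e(n,m)\coloneqq\inf\ \frac1{|I_n|}\sum_{s\in I_n}\p\big(Z(s)\ne Z'(s)\big),
\]
where the infimum runs over all $A$-valued $m$-dependent fields $Z'$ on $I_n$ and all couplings of $Z$ and $Z'$.
\end{definition}

Let $\T\coloneqq\R/\Z$ and let $B$ be a finite set. If a subspace $F\subseteq\R^B$ is spanned by integer vectors, then its image $[F]$ in $\T^B$ is a compact subgroup. The uniform distribution on $[F]$ is its Haar measure. It is the law of $\sum_iT_if_i$, where the $f_i$ are any integer vectors which span $F$ and the $T_i$ are independent and uniform on $\T$. The characters of $[F]$ are the functions $y\mapsto\exp(2\pi i\langle\chi,y\rangle)$ with $\chi\in\Z^B$. Such a character is constant on $[F]$ if and only if $\chi\perp F$. We write $\norm{\cdot}$ for the Euclidean norm.

Let $U$ be a group isomorphic to $(\Z/2\Z)^l$. Its characters are called Walsh functions. They take the values $\pm1$ and form an orthogonal basis of $\R^U$. We need the following consequence of the restricted isometry property of randomly selected rows of a Hadamard matrix, see also \citet[Chapter 12]{FR}.

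\begin{theorem}[\cite{RV}]\label{T:RV}
There is an absolute constant $C_0$ with the following property. Let $|U|\ge4$ and let $p,r\ge1$ be integers with $C_0\,p\ln^4|U|\le r\le|U|$. Then there is a set $R$ of $r$ Walsh functions such that every nonzero vector in $\R^U$ which is orthogonal to $R$ has more than $p$ nonzero entries.
\end{theorem}

\section{Mixing rates and approximation by $m$-dependent fields}\label{S:Results}
We begin with the main result.

\begin{theorem}[Failure of the approximation]\label{T:Main}
Let $N\ge1$, $K\ge1$ and $\epsilon\in(0,1/2)$. There is a $\{0,1\}$-valued field $Z$ on $\Z^N$, not required to be strictly stationary, with the following properties.
\begin{enumerate}
\item Any $K$ of the variables $Z(s)$ are independent fair coins.
\item For every $\beta<N$ there is a constant $c_\beta$ such that $\rho^*(k)\le c_\beta\exp(-k^\beta)$ for all $k\ge1$.
\item For every $\tau<1$,
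\[
\liminf_{n\to\infty}e(n,n^\tau)\ge\frac12-\epsilon .
\]
\end{enumerate}
\end{theorem}

The constant field $Z'\equiv0$ has error $1/2$, and every field on $I_n$ is $n$-dependent. So neither the constant $1/2$ nor the range of $\tau$ can be increased. By the first property the field cannot be distinguished from i.i.d.\ noise by moments of order at most $K$. In particular, it is weakly stationary if $K\ge2$. The next result shows that the range of $\beta$ is optimal, too.

\begin{theorem}[A sufficient rate]\label{T:Positive}
Let $Z$ be a field on $\Z^N$ with values in a finite set $A$. Assume that there are $c_0,c_1>0$ such that
\[
\alpha(k)\le c_0\exp\big(-c_1k^N/\ln k\big)\quad\text{for all }k\ge2 .
\]
Then $\sup_ne(n,m)\to0$ as $m\to\infty$, at a speed which only depends on $N$, $|A|$, $c_0$ and $c_1$.
\end{theorem}

The proof shows that conditioning on the exterior of a large cube has little influence on the law inside the cube, in the mean Hamming distance. For a strictly stationary field this is the F{\o}lner independence of \cite{Adams}, which implies that the field is isomorphic to a Bernoulli shift.

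An exponential rate lies above the critical rate if $N=1$ and below it if $N\ge2$. This answers the question from the introduction.

\begin{corollary}[Time series and spatial data]\label{C:Dimension}\leavevmode
\begin{enumerate}
\item Let $N=1$, let $Z$ satisfy Condition~\ref{C:Krebs} and let $\epsilon>0$. There is an $m$ such that, for every $n$, $Z$ can be coupled with an $m$-dependent $Z'$ satisfying $|I_n|^{-1}\sum_{s\in I_n}\E\norm{Z(s)-Z'(s)}\le\epsilon$.
\item Let $N\ge2$. There is a real-valued, weakly stationary field $Z$ which satisfies Condition~\ref{C:Krebs} and has the following property. If $\tau<1$ and $n$ is sufficiently large, then $|I_n|^{-1}\sum_{s\in I_n}\E|Z(s)-Z'(s)|\ge1/5$ for every $n^\tau$-dependent $Z'$ and every coupling.
\end{enumerate}
\end{corollary}

Consider a sampler with a bounded interaction range and a bounded number of concliques which starts from independent values. After $t$ sweeps its output is $O(t)$-dependent. This remains true if the update rules vary in space and time or use hidden variables. Hence such a sampler needs at least $n^{1-o(1)}$ sweeps to reproduce the field of Theorem~\ref{T:Main} on $I_n$ with an error below $1/2-2\epsilon$. In particular, the assumptions of \cite{Krebs} cover data which are out of reach of approximation by $m$-dependent fields.

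We turn to strictly stationary fields. A field on a countable group $H$ is strictly stationary if its law is invariant under left multiplication. It is $\rho^*$-mixing if for every $\eta>0$ there is a finite set $F\subseteq H$ such that $\rho(\cF(I),\cF(J))\le\eta$ whenever $x^{-1}y\notin F$ for all $x\in I$, $y\in J$. It is a factor of an i.i.d.\ field if it can be realized as $Z(x)=\Phi((\omega_{xy})_{y\in H})$ with i.i.d.\ variables $\omega_y$ and a measurable map $\Phi$.

\begin{theorem}[A strictly stationary counterexample on groups with torsion]\label{T:Group}
Let $H$ be a countable group which contains a subgroup isomorphic to $\bigoplus_\N\Z/2\Z$. There is a strictly stationary, $\rho^*$-mixing, $\{0,1\}$-valued field on $H$ which is not a factor of an i.i.d.\ field. In particular, it is not isomorphic to a Bernoulli shift.

If $H$ is the lamplighter group $(\Z/2\Z)\wr\Z$ with a word metric, the field can be chosen such that $\rho^*(k)\le\exp(-e^{ck})$ for some $c>0$ and all large $k$.
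\end{theorem}

The lamplighter group is finitely generated and amenable, so the isomorphism theory of \cite{OW} applies to it. Consequently, no argument which is valid for all amenable groups can derive the Bernoulli property from $\rho^*$-mixing.

\section{Construction of the random field}\label{S:Construction}
We describe the idea first. A large cube carries a random label, which is a point in a torus, together with randomness that is private to the cube. The next scale is reached in two steps. We mask the labels of many cubes by adding a few random Walsh functions. This costs little entropy and makes all characters of the remaining label much more sensitive to noise. Then we repeat the remaining label many times, with independent masks. The repetition cannot be imitated by independent cubes. It reduces the sensitivity to noise, but by far less than the first step has gained.

We now fix the parameters. For $\sigma>0$ and a standard normal variable $\xi$ define
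\[
\phi(y)\coloneqq\p\big(y+\sigma\xi\in[0,1/2)\bmod 1\big),\qquad y\in\T .
\]
Then $\int_\T\phi=1/2$, and $\phi$ is Lipschitz continuous with constant $1/\sigma$. Choose $\sigma$ so small that
\begin{equation}\label{E:sigma}
2\int_\T\phi(1-\phi)\le\epsilon/2 .
\end{equation}
For a large integer $j_0$ and $j\ge j_0$ set
\[
a_j\coloneqq2^{Nj^3},\qquad b_j\coloneqq2^{4Nj^2},\qquad\delta_j\coloneqq2^{-j},\qquad\theta_j\coloneqq2^{-j^2},
\]
and define
\[
n_{j_0}\coloneqq M_{j_0}\coloneqq a_{j_0},\qquad n_{j+1}\coloneqq a_jb_jn_j,\qquad M_{j+1}\coloneqq a_jM_j,\qquad q_j\coloneqq n_{j+1}^2 .
\]
We have $\ln q_j\le12Nj^4$ and $M_j\ge2^{(j-1)^3}$. Hence we can choose $j_0$ such that for all $j\ge j_0$
\begin{gather}
C_0\ln^4a_j\le b_j,\qquad K\le a_j/b_j^2,\qquad n_{j+1}/q_j\le\sigma\delta_j,\label{E:P1}\\
\frac{2\ln q_j}{b_j}+\frac2{M_j}\le\frac{\delta_j\theta_j}2,\qquad\theta_{j_0}\le\frac{\epsilon^2}8,\qquad\delta_{j_0}\le\frac\epsilon{28}.\label{E:P2}
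\end{gather}

Let $\D$ be the set $\{0,1,2,\ldots\}^N$, equipped with the addition of binary digits modulo 2. This group is isomorphic to $\bigoplus_\N\Z/2\Z$. The number $\ell_j\coloneqq n_j^{1/N}$ is a power of 2, so $B_j\coloneqq\{0,\ldots,\ell_j-1\}^N$ is a subgroup. Its cosets are cubes of side $\ell_j$, which we call $j$-cubes. We split the additional digits of $B_{j+1}$ into two sets and obtain
\[
B_{j+1}=B_j\times U_j\times V_j,\qquad|U_j|=a_j,\quad|V_j|=b_j .
\]
For a function $y$ on $B_{j+1}$ we write $y_{u,v}\coloneqq y(\cdot,u,v)$. By Theorem~\ref{T:RV} and \eqref{E:P1} there is a set $R_j$ of $a_j/b_j$ Walsh functions on $U_j$ whose span $E_j$ satisfies
\begin{equation}\label{E:Sparse}
\text{every nonzero vector in $E_j^\perp$ has more than $a_j/b_j^2$ nonzero entries.}
\end{equation}

We define two orthogonal subspaces of $\R^{B_j}$, the space $W_j$ of labels and the space $G_j$ of masks. Set $W_{j_0}\coloneqq\R^{B_{j_0}}$, $G_{j_0}\coloneqq\{0\}$ and
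\begin{equation}\label{E:Spaces}
\begin{split}
W_{j+1}&\coloneqq W_j\otimes E_j^\perp\otimes\R\mathbf 1,\\
G_{j+1}&\coloneqq\big(G_j\otimes\R^{U_j}\otimes\R^{V_j}\big)\oplus\big(W_j\otimes E_j\otimes\R^{V_j}\big),
\end{split}
\end{equation}
where $\mathbf 1$ is the constant function on $V_j$. Both spaces are spanned by Walsh functions of $B_j$, so they are invariant under translations of this group. Let $\cW_j$ be the Walsh basis of $W_j$. Note that $|\cW_j|\le M_j\le n_j$.

Set $C_j\coloneqq W_j\oplus G_j$ and let $Y^j$ be uniform on $[C_j]$. By \eqref{E:Spaces},
\[
C_{j+1}=W_j\otimes\R^{U_j}\otimes\R\mathbf 1+W_j\otimes E_j\otimes\R^{V_j}+G_j\otimes\R^{U_j}\otimes\R^{V_j}.
\]
Therefore $Y^{j+1}$ can be realized as
\begin{equation}\label{E:Rep}
Y^{j+1}_{u,v}=\sum_{w\in\cW_j}T_{w,u}\,w+\sum_{w\in\cW_j}\sum_{t\in R_j}T'_{w,t,v}\,t(u)\,w+\Gamma_{u,v},
\end{equation}
where the $T_{w,u}$ and $T'_{w,t,v}$ are uniform on $\T$, the $\Gamma_{u,v}$ are uniform on $[G_j]$, and all these variables are independent. The sum of the first and the third term is uniform on $[C_j]$, and the second term belongs to $[C_j]$. If we condition on the $T'_{w,t,v}$, we find that
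\begin{equation}\label{E:iid}
\text{for each fixed $v$, the variables $Y^{j+1}_{u,v}$, $u\in U_j$, are independent copies of $Y^j$.}
\end{equation}

In particular, the laws of the $Y^j$ are consistent. They define a $\T$-valued field $Y$ on $\D$, which is invariant under the translations of $\D$. Let the $\xi(s)$ be independent standard normal variables which are independent of $Y$, and set
\begin{equation}\label{E:Z}
X(s)\coloneqq Y(s)+\sigma\xi(s)\bmod1,\qquad Z(s)\coloneqq\mathbf 1\{X(s)\in[0,1/2)\}.
\end{equation}
Finally, the reflections $s_i\mapsto-1-s_i$ identify each of the $2^N$ orthants of $\Z^N$ with $\D$. We extend $Z$ to $\Z^N$ by placing independent copies on the orthants.

\section{Proofs of the theorems in Section~\ref{S:Results}}\label{S:Proofs}
We analyze the field \eqref{E:Z} on $\D$. Lemma~\ref{L:Dual} and Proposition~\ref{P:Mixing} yield the mixing rate. Lemma~\ref{L:Ball} and Proposition~\ref{P:Far} yield the lower bound on the approximation error.

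Let $P_F$ be the orthogonal projection onto a subspace $F$, and set
\[
\lambda_j^2\coloneqq\prod_{i=j_0}^{j-1}\frac{a_i}{b_i^3},\qquad\kappa_j^2\coloneqq\inf_{i\ge j}\frac{\lambda_i^2}{a_i}.
\]
It follows from the definitions of $a_j$ and $b_j$ that, as $j\to\infty$,
\begin{equation}\label{E:Growth}
\log_2n_j=\tfrac N4j^4+O(j^3),\qquad\log_2\kappa_j^2=\tfrac N4j^4+O(j^3).
\end{equation}

\begin{lemma}[Projections of integer vectors]\label{L:Dual}
Let $j\ge j_0$.
\begin{enumerate}
\item If $\chi\in\Z^{B_j}$ and $\chi\perp G_j$, then either $P_{W_j}\chi=0$ or $\norm{P_{W_j}\chi}\ge\lambda_j$.
\item If $\chi\in\Z^{B_{j+1}}$ and $\chi_{u,v}\perp G_j$ for all $u,v$, then either $\chi\perp G_{j+1}$ or $\norm{P_{G_{j+1}}\chi}^2\ge\lambda_j^2/a_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first statement is true for $j=j_0$ because a nonzero integer vector has norm at least 1. Assume that it is true for $j$. We derive the second statement for $j$ and the first for $j+1$.

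Let $\chi$ be as in the second statement. By \eqref{E:Spaces},
\begin{equation}\label{E:ProjG}
\norm{P_{G_{j+1}}\chi}^2=\frac1{a_j}\sum_{t\in R_j}\sum_{v\in V_j}\Big\lVert P_{W_j}\sum_{u\in U_j}t(u)\chi_{u,v}\Big\rVert^2 .
\end{equation}
Each vector $\sum_ut(u)\chi_{u,v}$ has integer entries and is orthogonal to $G_j$. So each norm on the right-hand side is zero or at least $\lambda_j$. This proves the second statement.

Now let $\chi\perp G_{j+1}$. Then $\chi_{u,v}\perp G_j$ for all $u,v$, and all terms in \eqref{E:ProjG} vanish. Set $p_u\coloneqq P_{W_j}\sum_v\chi_{u,v}$. Each $p_u$ is zero or has norm at least $\lambda_j$, and $\sum_ut(u)p_u=0$ for all $t\in R_j$. Hence every coordinate of $u\mapsto p_u$ belongs to $E_j^\perp$, and
\[
\norm{P_{W_{j+1}}\chi}^2=\frac1{b_j}\sum_{u\in U_j}\norm{p_u}^2 .
\]
If one $p_u$ is nonzero, then more than $a_j/b_j^2$ of them are nonzero by \eqref{E:Sparse}. In this case the right-hand side is at least $\lambda_j^2a_j/b_j^3=\lambda_{j+1}^2$.
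\end{proof}

\begin{proposition}\label{P:Mixing}
Let $j\ge j_0$ and $I,J\subseteq\D$. If no $j$-cube intersects both $I$ and $J$, then
\[
\rho(\cF(I),\cF(J))\le\exp(-4\pi^2\sigma^2\kappa_j^2).
\]
\end{proposition}
\begin{proof}
We may assume that $I,J\subseteq B_h$ for some $h>j$. We write $C\coloneqq C_h$. For $j_0\le i\le h$ let $G^{(i)}$ be the space of functions on $B_h$ whose restriction to every $i$-cube belongs to $G_i$. These spaces increase with $i$, and $G^{(h)}=G_h\subseteq C$. We claim that
\begin{equation}\label{E:Gap}
\chi\in\Z^{B_h},\quad\chi\perp G^{(j)},\quad P_C\chi\ne0\qquad\Longrightarrow\qquad\norm{P_C\chi}\ge\kappa_j .
\end{equation}
Let $i\in\{j,\ldots,h\}$ be maximal such that $\chi\perp G^{(i)}$. If $i=h$, then $P_C\chi=P_{W_h}\chi$, and the first part of Lemma~\ref{L:Dual} applies. If $i<h$, there is an $(i+1)$-cube on which $\chi$ is not orthogonal to $G_{i+1}$. The second part of the lemma, applied on this cube, gives $\norm{P_C\chi}^2\ge\norm{P_{G^{(i+1)}}\chi}^2\ge\lambda_i^2/a_i$. This proves \eqref{E:Gap}.

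On $B_h$ we realize $Y$ as $Y^\circ+\Gamma$, where $Y^\circ$ and $\Gamma$ are independent and uniform on $[C]$ and $[G^{(j)}]$, respectively. The restrictions of $(\Gamma,\xi)$ to different $j$-cubes are independent. Hence $X_I$ and $X_J$ are conditionally independent given $Y^\circ$. For centered, square integrable functions $f=f(X_I)$ and $g=g(X_J)$ we obtain
\begin{equation}\label{E:Cov}
\E[fg]=\E\big[\,\E[f\mid Y^\circ]\ \E[g\mid Y^\circ]\,\big].
\end{equation}

Split the noise into the independent parts $\xi'\coloneqq P_C\xi$ and $\xi''\coloneqq\xi-\xi'$. We regard $f$ as a function on $\T^{B_h}$ and define $\bar f(y)\coloneqq\E f(y+\sigma\xi'')$ for $y\in[C]$. The variable $Y^\circ+\Gamma+\sigma\xi'$ is uniform on $[C]$ and independent of $\xi''$. So $\bar f$ is centered on $[C]$, and $\norm{\bar f}_{L^2([C])}^2\le\E f^2$ by Jensen's inequality. Moreover,
\[
\E[f\mid Y^\circ=y]=\E\bar f(y+\Gamma+\sigma\xi').
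\]
The right-hand side is a convolution on the group $[C]$. It multiplies the character with frequency $\chi$ by
\[
\mathbf 1\{\chi\perp G^{(j)}\}\,\exp\big(-2\pi^2\sigma^2\norm{P_C\chi}^2\big).
\]
By \eqref{E:Gap} this factor is at most $\exp(-2\pi^2\sigma^2\kappa_j^2)$ for every nonconstant character of $[C]$. Parseval's identity yields
\[
\norm{\E[f\mid Y^\circ]}_{L^2}\le\exp(-2\pi^2\sigma^2\kappa_j^2)\norm f_{L^2}.
\]
The same bound holds for $g$. The claim follows from \eqref{E:Cov} because $Z(s)$ is a function of $X(s)$.
\end{proof}

Next we show that a fixed binary pattern is compatible with very few labels, whichever mask is used. For $z\in\{0,1\}^{B_j}$ and $y\in\T^{B_j}$ define
\[
d_j(z,y)\coloneqq\min_{g\in[G_j]}\frac1{n_j}\sum_{s\in B_j}\big|z(s)-\phi(y(s)+g(s))\big| .
\]
This quantity does not change if we add an element of $[G_j]$ to $y$. It changes by at most $\delta_j$ if each coordinate of $y$ moves by at most $\sigma\delta_j$.

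We will round coefficients in $\T$ down to multiples of $1/q_j$. Each coordinate of the first two terms in \eqref{E:Rep} is a signed sum of at most $M_j(1+a_j/b_j)\le n_{j+1}$ coefficients. By \eqref{E:P1}, rounding some or all of these coefficients therefore changes $d_j$ by at most $\delta_j$.

Set $D_{j_0}\coloneqq1/2-\epsilon/4$ and $D_{j+1}\coloneqq D_j-2\delta_j$. Then \eqref{E:P2} implies
\begin{equation}\label{E:D}
D_j-3\delta_j\ge\frac12-\frac\epsilon4-7\delta_{j_0}\ge\frac12-\frac\epsilon2 .
\end{equation}

\begin{lemma}\label{L:Ball}
For all $j\ge j_0$ and $z\in\{0,1\}^{B_j}$,
\[
\p\big(d_j(z,Y^j)\le D_j\big)\le\exp(-\theta_jM_j).
\]
\end{lemma}
\begin{proof}
If $j=j_0$, then $d_j(z,Y^j)$ is the average of $M_{j_0}$ independent variables with values in $[0,1]$ and mean $1/2$. Hoeffding's inequality gives the bound $\exp(-\epsilon^2M_{j_0}/8)$, which suffices by \eqref{E:P2}.

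Assume the claim for $j$. For $x\in\T^{\cW_j\times R_j}$ write $g_u(x)\coloneqq\sum_{w,t}x_{w,t}\,t(u)\,w$. The definition of $G_{j+1}$ shows that
\[
d_{j+1}(z,y)=\frac1{b_j}\sum_{v\in V_j}\ \min_x\ \frac1{a_j}\sum_{u\in U_j}d_j\big(z_{u,v},\,y_{u,v}+g_u(x)\big).
\]
Suppose that $d_{j+1}(z,Y^{j+1})\le D_j-2\delta_j$. After rounding, we find a $v$ and an $x$ with coordinates in $q_j^{-1}\Z/\Z$ such that
\[
\frac1{a_j}\sum_{u\in U_j}d_j\big(z_{u,v},\,Y^{j+1}_{u,v}+g_u(x)\big)\le D_j-\delta_j .
\]
The summands are nonnegative and $D_j\le1$. Hence at least $\delta_ja_j$ of them are at most $D_j$.

For fixed $v$ and $x$, the variables $Y^{j+1}_{u,v}+g_u(x)$ are independent copies of $Y^j$. This follows from \eqref{E:iid} because $g_u(x)\in[C_j]$. There are $b_j\le2^{a_j}$ choices of $v$, at most $q_j^{M_ja_j/b_j}$ choices of $x$, and at most $2^{a_j}$ choices of the set of small summands. By the induction hypothesis and \eqref{E:P2}, the probability in question is at most
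\[
\exp\Big(a_jM_j\Big(\frac{\ln q_j}{b_j}+\frac2{M_j}-\delta_j\theta_j\Big)\Big)\le\exp\Big(-\frac{\delta_j\theta_j}2M_{j+1}\Big)\le\exp(-\theta_{j+1}M_{j+1}).\qedhere
\]
\end{proof}

The repetition of the labels enters in the following step. Every $j$-cube of an approximating field needs information of order $\theta_jM_j$ about the labels. Independent cubes cannot share this information, and there is not enough of it for all of them.

\begin{proposition}\label{P:Far}
Let $j\ge j_0$. Let $Z'$ be a $\{0,1\}$-valued field on $B_{j+1}$ whose restrictions to the $j$-cubes are independent. Then every coupling of $Z$ and $Z'$ satisfies
\[
\frac1{n_{j+1}}\sum_{s\in B_{j+1}}\p\big(Z(s)\ne Z'(s)\big)\ge\frac12-\epsilon .
\]
\end{proposition}
\begin{proof}
We enlarge the probability space such that $Z$ is given by \eqref{E:Rep} and \eqref{E:Z}. Let $S$ be the vector of the rounded coefficients $T_{w,u}$ and $T'_{w,t,v}$. It has at most $2a_jM_j$ entries, so its entropy satisfies
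\[
H(S)\le2a_jM_j\ln q_j .
\]
Let $\hat Y_{u,v}$ be the sum of the first two terms in \eqref{E:Rep}, computed from the rounded coefficients. It is a function of $S$, and
\begin{equation}\label{E:Round}
|d_j(z,\hat Y_{u,v})-d_j(z,Y_{u,v})|\le\delta_j\quad\text{for all }z .
\end{equation}
Consider the events $F_{u,v}\coloneqq\{d_j(Z'_{u,v},\hat Y_{u,v})\le D_j-\delta_j\}$. If $S$ and $Z'_{u,v}$ were independent, then $F_{u,v}$ would have probability at most $\exp(-\theta_jM_j)$, by \eqref{E:Round} and Lemma~\ref{L:Ball}. So Lemma~\ref{L:Entropy} and \eqref{E:P2} give
\[
\frac1{a_jb_j}\sum_{u,v}\p(F_{u,v})\le\frac{H(S)+a_jb_j\ln2}{a_jb_j\theta_jM_j}\le\frac1{\theta_j}\Big(\frac{2\ln q_j}{b_j}+\frac1{M_j}\Big)\le\delta_j .
\]
Outside $F_{u,v}$ we have $d_j(Z'_{u,v},Y_{u,v})\ge D_j-2\delta_j$. We take $g=0$ in the definition of $d_j$ and use \eqref{E:D} to obtain
\[
\frac1{n_{j+1}}\sum_{s\in B_{j+1}}\E|Z'(s)-\phi(Y(s))|\ge(1-\delta_j)(D_j-2\delta_j)\ge\frac12-\frac\epsilon2 .
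\]
Finally, $Y(s)$ is uniform on $\T$, and given $Y(s)$ the variable $Z(s)$ is Bernoulli with parameter $\phi(Y(s))$. Thus $\E|Z(s)-\phi(Y(s))|\le\epsilon/2$ by \eqref{E:sigma}. The triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:Main}]
For the first property it suffices to consider one orthant. Let $h>j_0$ and let $\chi\in\Z^{B_h}$ be nonzero with at most $K$ nonzero entries. Choose a $(j_0+1)$-cube and, inside it, coordinates $x\in B_{j_0}$ and $v\in V_{j_0}$ such that $u\mapsto\chi(x,u,v)$ is nonzero. By \eqref{E:P1} and \eqref{E:Sparse} this vector is not orthogonal to $E_{j_0}$. As $W_{j_0}=\R^{B_{j_0}}$, the restriction of $\chi$ to the cube is not orthogonal to $G_{j_0+1}$. So $\chi$ is not orthogonal to $C_h$, and $\E\exp(2\pi i\langle\chi,Y\rangle)=0$. Hence any $K$ coordinates of $Y$ are independent and uniform on $\T$. The same is true for $X$, which proves the first property.

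Let $\ell_j\le k<\ell_{j+1}$ and $d_\infty(I,J)\ge k$. Then no $j$-cube of any orthant intersects both $I$ and $J$. Proposition~\ref{P:Mixing} and Lemma~\ref{L:Tensor} give $\rho^*(k)\le\exp(-4\pi^2\sigma^2\kappa_j^2)$. By \eqref{E:Growth} we have $\kappa_j^2=n_{j+1}^{1-o(1)}\ge k^{N-o(1)}$. This proves the second property.

For the third property let $0<\tau<1$, and let $Z'$ be $n^\tau$-dependent on $I_n$. Let $j$ be minimal such that $\ell_j\ge n^{(1+\tau)/2}$. Then $n^\tau=o(\ell_j)$, and \eqref{E:Growth} implies $\ell_{j+1}=\ell_{j-1}^{1+o(1)}=o(n)$. Replace $Z'(s)$ by 0 at all sites within distance $n^\tau$ of the complement of their $j$-cube. This affects a fraction $o(1)$ of $I_n$ and makes the restrictions to the $j$-cubes independent. The $(j+1)$-cubes contained in $I_n$ cover a fraction $1-o(1)$ of $I_n$, and $Z$ has the same law on each of them. We apply Proposition~\ref{P:Far} on each of these cubes and obtain $e(n,n^\tau)\ge1/2-\epsilon-o(1)$.
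\end{proof}

The next proof uses the block by block coupling from the theory of very weak Bernoulli processes, see \cite{Shields}. At every scale we gain one block which can be coupled almost perfectly.

\begin{proof}[Proof of Theorem~\ref{T:Positive}]
We may assume $|A|\ge2$. For two laws on $A^Q$, let $\bar d$ be the smallest expected fraction of disagreeing sites under a coupling. Define
\[
\Delta(r)\coloneqq\sup\ \E\,\bar d\big(\p(Z_Q\in\cdot\mid Z_I=\zeta),\ \p(Z_Q\in\cdot\mid Z_{I'}=\zeta')\big).
\]
The supremum runs over all cubes $Q$ of side $r$, all finite, possibly empty, sets $I,I'$ disjoint from $Q$, and all couplings $(\zeta,\zeta')$ of the laws of $Z_I$ and $Z_{I'}$.

Let $Q$ have side $(2h+1)r$ and fix $I,I',\zeta,\zeta'$. Partition $Q$ into cubes of side $r$ and enumerate them, beginning with the central cube $Q_0$. We generate two configurations on $Q$ cube by cube. In each step we couple optimally the law of the next cube given $\zeta$ and the earlier cubes of the first configuration with its law given $\zeta'$ and the earlier cubes of the second. Each of the two conditioning vectors is distributed like a restriction of $Z$. So the expected fraction of disagreements in each step is at most $\Delta(r)$.

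In the first step we have a better bound. As $d_\infty(Q_0,I)\ge hr$, every $z\in A^{Q_0}$ satisfies
\[
\E\big|\p(Z_{Q_0}=z\mid Z_I)-\p(Z_{Q_0}=z)\big|\le2\alpha(hr).
\]
Hence the expected total variation distance between the conditional and the unconditional law of $Z_{Q_0}$ is at most $|A|^{r^N}\alpha(hr)$. The same is true for $I'$. With $\eta\coloneqq(2h+1)^{-N}$ we obtain
\begin{equation}\label{E:Recursion}
\Delta((2h+1)r)\le(1-\eta)\Delta(r)+\eta\cdot2|A|^{r^N}\alpha(hr).
\end{equation}

We iterate this inequality with
\[
r_1\coloneqq3,\qquad h_i\coloneqq\Big\lceil\big(4c_1^{-1}\ln|A|\,\ln r_i\big)^{1/N}\Big\rceil,\qquad r_{i+1}\coloneqq(2h_i+1)r_i .
\]
For large $i$ we have $\ln(h_ir_i)\le2\ln r_i$, and consequently
\[
|A|^{r_i^N}\alpha(h_ir_i)\le c_0|A|^{-r_i^N}\to0 .
\]
Moreover, $\ln r_{i+1}-\ln r_i=O(\ln\ln r_i)$, which gives $\ln r_i=O(i\ln i)$. So $\eta_i\coloneqq(2h_i+1)^{-N}\ge c/(i\ln i)$ for some $c>0$ and all $i\ge2$, and $\sum_i\eta_i=\infty$. It follows from \eqref{E:Recursion} that $\Delta(r_i)\to0$, at a speed which only depends on $N$, $|A|$, $c_0$ and $c_1$.

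Let $m\ge r_i$. If $n\le m$, then $e(n,m)=0$. If $n>m$, we cover all but a fraction $Nr_i/m$ of $I_n$ by disjoint cubes of side $r_i$. On these cubes let $Z'$ consist of independent copies of the marginals of $Z$, and let it be constant elsewhere. Then $Z'$ is $m$-dependent. We couple $Z$ and $Z'$ cube by cube, with $I'=\emptyset$ in each step. This gives $e(n,m)\le\Delta(r_i)+Nr_i/m$. Now let first $m$ and then $i$ tend to infinity.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:Dimension}]
For the first statement round the bounded variables $Z(s)$ to a finite set with an error of at most $\epsilon/2$. This does not increase the mixing coefficients, so Theorem~\ref{T:Positive} applies.

For the second statement let $Z_0$ be the field of Theorem~\ref{T:Main} with $K=2$ and $\epsilon=1/20$. Set $Z(s)\coloneqq2Z_0(s)+\upsilon(s)$, where the $\upsilon(s)$ are i.i.d., uniform on $[0,1]$ and independent of $Z_0$. The $Z(s)$ are pairwise independent and uniform on $[0,1]\cup[2,3]$. By Lemma~\ref{L:Tensor} their coefficients $\rho^*(k)$ do not exceed those of $Z_0$. As $N\ge2$, we may take $\beta=1$, and Condition~\ref{C:Krebs} holds. If $Z'$ is $n^\tau$-dependent, then so is $Z_0'\coloneqq\mathbf 1\{Z'>3/2\}$. We have $|Z(s)-Z'(s)|\ge1/2$ whenever $Z_0(s)\ne Z_0'(s)$. The claim follows because $(1/2-1/20)/2>1/5$.
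\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:Group}]
We identify the given subgroup with $\D$ and use the field \eqref{E:Z} with $N=1$ and $\epsilon=1/4$. Place independent copies of it on the left cosets of $\D$. The result is strictly stationary on $H$ because the law of each copy is invariant under $\D$. Proposition~\ref{P:Mixing} and Lemma~\ref{L:Tensor} show that
\begin{equation}\label{E:GroupMixing}
\rho(\cF(I),\cF(J))\le\exp(-4\pi^2\sigma^2\kappa_j^2)\quad\text{if }x^{-1}y\notin B_j\text{ for all }x\in I,\ y\in J .
\end{equation}
So the field is $\rho^*$-mixing.

Suppose that $Z(x)=\Phi((\omega_{xy})_{y\in H})$ for an i.i.d.\ field $\omega$. There are a finite set $F\subseteq H$ and a $\{0,1\}$-valued map $\Phi'$ such that $Z'(x)\coloneqq\Phi'((\omega_{xy})_{y\in F})$ satisfies $\p(Z(x)\ne Z'(x))<1/4$. Choose $j$ such that $\D\cap FF^{-1}\subseteq B_j$. If $x,x'\in\D$ belong to different $j$-cubes, then $xF\cap x'F=\emptyset$. Hence the restrictions of $Z'$ to the $j$-cubes are independent. This contradicts Proposition~\ref{P:Far}.

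In the lamplighter group let $\D$ be the subgroup of lamp configurations, with the binary digits assigned to the lamps $0,1,-1,2,-2,\ldots$ in this order. The elements of $B_j$ then have word length at most $C\ln n_j$ for a constant $C$. So \eqref{E:GroupMixing} applies to sets at distance at least $k$ if $C\ln n_j<k\le C\ln n_{j+1}$. By \eqref{E:Growth}, $\kappa_j^2\ge n_{j+1}^{1/2}\ge e^{k/(2C)}$ for large $k$. This gives the stated rate.
\end{proof}

\appendix

\section{Inequalities for maximal correlation and entropy}\label{A:Inequalities}
The first lemma is due to Cs\'aki and Fischer, see \cite{Witsenhausen} or \cite{Bradley05}.

\begin{lemma}\label{L:Tensor}
Let $\cF_i$ and $\cG_i$, $i\in\N$, be $\sigma$-algebras such that the $\cF_i\vee\cG_i$ are independent. Then
\[
\rho\Big(\bigvee_i\cF_i,\bigvee_i\cG_i\Big)=\sup_i\rho(\cF_i,\cG_i).
\]
\end{lemma}

The second lemma is a standard variant of Fano's inequality. We write $H$ for the entropy and $\mathcal I$ for the mutual information, both with natural logarithms.

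\begin{lemma}\label{L:Entropy}
Let $S,\zeta_1,\ldots,\zeta_r$ be finite-valued random variables, where $\zeta_1,\ldots,\zeta_r$ are independent. Let $x>0$. For each $i$ let $F_i$ be an event which is determined by $(S,\zeta_i)$ and has probability at most $e^{-x}$ under the product of the laws of $S$ and $\zeta_i$. Then
\[
\sum_{i=1}^r\p(F_i)\le\frac{H(S)+r\ln2}x .
\]
\end{lemma}
\begin{proof}
Let $p\coloneqq\p(F_i)$ and let $q\le e^{-x}$ be the probability under the product law. The data processing inequality gives
\[
\mathcal I(S;\zeta_i)\ge p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}\ge px-\ln2 .
\]
Write $\zeta\coloneqq(\zeta_1,\ldots,\zeta_r)$. By independence and the subadditivity of conditional entropy,
\[
\sum_{i=1}^r\mathcal I(S;\zeta_i)=H(\zeta)-\sum_{i=1}^rH(\zeta_i\mid S)\le H(\zeta)-H(\zeta\mid S)\le H(S).\qedhere
\]
\end{proof}

\section{The question of stationarity}\label{A:Stationarity}
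This appendix contains remarks only. We do not know whether a strictly stationary, finite-valued, $\rho^*$-mixing field on $\Z^N$ must be isomorphic to a Bernoulli shift.

There are two natural ways to make our example stationary, and both meet an obstacle. One can shift the system of cubes at random. But the positions of the cubes are then common information for distant parts of the field, and Proposition~\ref{P:Mixing} only applies conditionally on them. Alternatively, one can look for a shift-invariant subgroup of $\T^{\Z^N}$ in place of the groups $[C_j]$. However, \cite{RS} show that every $\Z^N$-action by automorphisms of a compact abelian group with completely positive entropy is Bernoulli. Our construction depends on the finite subgroups of $\D$. They provide invariant subspaces which have a small relative dimension and are spanned by integer vectors.

Even without stationarity, our theorems determine the critical rate only up to a factor $k^{o(1)}$ in the exponent. We leave open whether the factor $\ln k$ in Theorem~\ref{T:Positive} can be replaced by a higher power of the logarithm.

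\end{document}
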